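# Exact error exponents for sequential MCMC on the hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Markov chain Monte Carlo (MCMC) methods obey a central limit theorem whose variance can be used to rank them against particle filters. We show that this ranking can be wrong until the number of particles is exponential in the dimension, and we compute the exponent. The signal consists of $d$ independent binary Markov chains, and the likelihoods are bounded above and below uniformly in $d$. With Gibbs updates, the asymptotic variance is bounded in $d$ and can be an arbitrarily small fraction of that of the bootstrap filter. Yet with $N=e^{Rd+o(d)}$ particles, the worst-case mean square error at time 2 is $\exp(-d[R-E(R)]_++o(d))$, where $E$ is Gallager's random-coding and expurgated exponent for the signal transition. The same formula holds at every later fixed time when $R$ exceeds an explicit rate that lies strictly below channel capacity. If the initial particles are independent and the chains start at stationarity, the formula is a lower bound at all rates and all fixed times $n\ge2$ for every local kernel, reversible or not.

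## 1 Introduction

Sequential MCMC methods, or MCMC particle filters (MCMC-PFs), generate each population of particles as the trajectory of one Markov chain. They go back to Berzuini et al. (1997) and are now used in high-dimensional filtering (Septier and Peters, 2016; Ruzayqat et al., 2023). Martin et al. (2013) gave $\mathbb L_r$ bounds for one such method. Finke, Doucet and Johansen (2020), hereafter FDJ, proved $\mathbb L_r$ bounds and a central limit theorem (CLT) in a general Feynman–Kac setting. Their variance formula shows that a fully adapted MCMC-PF can improve on the bootstrap particle filter (BPF) if its kernels mix quickly.

That formula involves only the *limiting* kernels, which draw ancestors from the exact filter. The algorithm draws ancestors from $N$ stored particles. FDJ bridge the two by assuming uniform ergodicity over all ancestor distributions, and they conjecture that their assumptions can be weakened. We ask how much the limiting kernels say about the error at finite $N$.

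We answer this in a $d$-dimensional version of FDJ's two-step binary example. The limiting Gibbs kernels have spectral gaps bounded below in $d$, and the BPF has mean square error $O(1/N)$ uniformly in $d$. Nevertheless, at time 2 the Gibbs MCMC-PF with $N=e^{Rd+o(d)}$ has three regimes:

- For $R<R_*$, where $R_*$ solves $R=E(R)$, its error does not tend to zero.
- For $R_*<R<C$, where $C$ is the capacity of the signal transition, its effective sample size is $Ne^{-dE(R)+o(d)}$.
- For $R\ge C$, its mean square error is $e^{o(d)}/N$.

The best constant in the $\mathbb L_2$ inequality at time 2 is therefore $e^{dR_*/2+o(d)}$. Given independent initial particles and stationary starts, no local kernel (Example 2) has a better worst-case exponent. At later fixed times the lower bound persists, and we match it for $R$ above an explicit rate $R^\circ<C$.

The obstruction is different from weight degeneracy (Bengtsson et al., 2008), since all weights here are bounded. The closest filtering result is that of Finke and Thiery (2023). They show that conditional sequential Monte Carlo in product models degenerates when $\log N=o(d)$, even with backward sampling. It is also known that the posterior over a random sample collapses onto one point below an information threshold, as recently studied for diffusion models by Biroli et al. (2024), Hunt et al. (2026) and Chen and Wang (2026). A single Gibbs update of the ancestor is the likelihood decoder of information theory, which attains the exponents of Gallager (1965); see Merhav (2017).

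These decoding results describe one update, and our lower bound builds on them. An exact error exponent also requires a converse: *no set* of ancestors may trap the chain for exponentially longer than a typical single ancestor does. This spectral gap estimate is the main technical contribution. For $R>R^\circ$ we extend it to the dependent, clustered ancestors produced by the algorithm itself.

## 2 MCMC-PFs on the hypercube

### 2.1 Notation

Let $\mathsf X=\{0,1\}^d$, with Hamming distance $\Delta$ and uniform distribution $U$. Define the transition matrices
$$W_t(x,z)=t^{\Delta(x,z)}(1-t)^{d-\Delta(x,z)}.$$
Write $D(s\|t)$ for the relative entropy between Bernoulli distributions, in nats. Put $c(t)=D(t\|\tfrac12)$ and $s*t=s(1-t)+t(1-s)$. Let $\chi(x)=(-1)^{x(d)}$ be the sign of the last coordinate, and let $\chi_n(x_{1:n})=\chi(x_n)$. The norm $\|f\|$ of a test function is the supremum norm.

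### 2.2 State-space model

Fix $p\in(0,\frac12)$ and write $W=W_p$ and $\rho=1-2p$. The signal has initial law $U$ and transition matrix $W$. The observations are fixed, and $g_n\colon\mathsf X\to(0,1]$ is the likelihood at time $n$, with $g_1\equiv1$. The path-space filter is
$$\eta_n(x_{1:n})\propto U(x_1)\prod_{k=2}^nW(x_{k-1},x_k)g_k(x_k).$$
We use the fully adapted flow, whose potentials and mutation kernels are
$$G_{n-1}=W(g_n),\qquad M_n(x,z)=W(x,z)g_n(z)/G_{n-1}(x).$$

### 2.3 Algorithm

**Algorithm 1 (fully adapted MCMC-PF).** At time 1, draw $\xi_1^1,\dots,\xi_1^N$ independently from $U$. At time $n>1$, let $x^i$ be the last state of the path $\xi_{n-1}^i$, and put
$$\Phi_n(i,z)=\frac{W(x^i,z)g_n(z)}{\sum_jG_{n-1}(x^j)},\qquad 1\le i\le N,\ z\in\mathsf X.$$

1. Run a $\Phi_n$-invariant Markov chain $(J_l,Z_l)_{l\le N}$, started from $\Phi_n$.
2. Set $\xi_n^l=(\xi_{n-1}^{J_l},Z_l)$.

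The filter is estimated by $\eta_n^N=N^{-1}\sum_l\delta_{\xi_n^l}$. We measure the error by
$$\mathrm{MSE}_n(f)=\mathbb E\big[(\eta_n^N(f)-\eta_n(f))^2\big],\qquad \mathrm{MSE}_n^*=\sup_{\|f\|\le1}\mathrm{MSE}_n(f),$$
where $f$ ranges over deterministic functions on $\mathsf X^n$.

**Example 1 (Gibbs kernel).** From $(i,z)$, draw $j$ with probability proportional to $W(x^j,z)$, and then draw $z'\sim M_n(x^j,\cdot)$. This is the ideal form of the refinement step in Septier and Peters (2016, Section III-B). When it is used at all times $n\ge2$, we call Algorithm 1 the *Gibbs MCMC-PF*.

For each fixed $d$, FDJ's results apply to this kernel. For a general ancestor law $\mu$, it maps $f$ to $\mu(W(\cdot,z)M_nf)/\mu(W(\cdot,z))$. Their ergodicity condition A1 holds with one step and constant $(p/(1-p))^{2d}$. Their Lipschitz condition A2 holds because the denominator is at least $p^d$ and $z$ takes finitely many values.

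**Example 2 (local kernels).** A sequence of kernels, indexed by $d$, is *local* if there are deterministic $k_d=e^{o(d)}$ and $s_d=o(d)$ such that:

- each kernel is a composition of at most $k_d$ moves that preserve $\Phi_n$;
- each move can go from $(i,z)$ to $(j,z')$ with $j\ne i$ only if $\Delta(z,z')\le s_d$.

The moves may depend arbitrarily on all stored particles and need not be reversible. They may change the state arbitrarily when they keep the ancestor. The class contains the Gibbs kernel, Metropolis-within-Gibbs kernels, multiple-try ancestor updates, and joint proposals of an ancestor and a short random-walk step.

## 3 Main results

### 3.1 Assumptions

All limits are taken as $d\to\infty$, with $p$ and $n$ fixed.

**(H1)** There is an $\varepsilon>0$, independent of $d$, such that $\varepsilon\le g_n\le1$ for all $n$. No $g_n$ depends on the last coordinate.

**(H2)** $d^{-1}\log N\to R\in[0,\infty)$.

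The unobserved coordinate supplies an explicit test function $\chi_n$ with $\eta_n(\chi_n)=0$.

To define the exponent, set
$$b=2\sqrt{p(1-p)},\qquad B=-\log b,\qquad q=\frac{\sqrt p}{\sqrt p+\sqrt{1-p}},$$
$$R_{\rm x}=c(q*q),\qquad R_{\rm cr}=c(q),\qquad C=c(p),\qquad R_0=\log\frac2{1+b}.$$
Direct substitution gives $q*q=b/(1+b)$ and
$$c(q*q)+(q*q)B=c(q)+D(q\|p)=R_0.\tag{1}$$
Let $\delta_R\in[0,\frac12]$ solve $c(\delta_R)=\min(R,\log2)$, and define
$$E(R)=\begin{cases}\delta_RB,&0\le R\le R_{\rm x},\\ R_0-R,&R_{\rm x}\le R\le R_{\rm cr},\\ D(\delta_R\|p),&R_{\rm cr}\le R\le C,\\ 0,&R\ge C.\end{cases}$$
This is the larger of the random-coding and expurgated exponents of the binary symmetric channel (Gallager, 1965; Barg and Forney, 2002). It is continuous and non-increasing, so $R=E(R)$ has a unique solution $R_*\in(0,C)$. Whenever $R_0/2\in[R_{\rm x},R_{\rm cr}]$, we have $R_*=R_0/2$, which is half the cutoff rate of the channel.

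### 3.2 Lower bound

The first result limits what any local kernel can achieve. All proofs are in Appendix B.

**Proposition 1 (lower bound).** *Assume (H1) and (H2), and let $n\ge2$. Run Algorithm 1 with a local kernel at time 2 and arbitrary invariant kernels afterwards.*

1. *We have $\mathrm{MSE}_n^*\ge\exp(-d[R-E(R)]_+-o(d))$.*
2. *If $R<R_*$, all time-$n$ particles share one time-1 ancestor with probability tending to one, and*
$$\liminf_{d\to\infty}\mathrm{MSE}_n(\chi_n)\ge\rho^{2n-2}\varepsilon^{2n-4}.$$
3. *If the time-2 kernel is the Gibbs kernel, the bound in Part 1 holds for $\mathrm{MSE}_n(\chi_n)$.*
4. *For the Gibbs MCMC-PF and all $n\ge2$, $N$ and $d$, the probability that the time-$n$ chain ever changes its ancestor is at most $2\varepsilon^{-2}N^2(1-p+pb)^d$.*

Parts 2 and 3 concern the filter mean of a single coordinate. Part 4 is uniform in time, so for small $R$ the collapse is not an initial transient.

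### 3.3 Exact exponent

From time 3 onwards the stored particles form clusters around common parents. To control these clusters, define
$$\psi(t)=\max_{0\le s\le1}\{c(s*t)-D(s\|p)\}\ge0,$$
$$t^\circ=\sup\{t\in[p,q]:D(t\|p)+\psi(t)<c(t)\},\qquad R^\circ=c(t^\circ).$$
The function $c(t)-D(t\|p)$ is affine and $\psi$ is convex and continuous. Also $\psi(p)<c(p)$, because $c(s*p)\le c(p)$ with equality only for $s\in\{0,1\}$. Hence the defining inequality holds throughout $[p,t^\circ)$, and $R_{\rm cr}\le R^\circ<C$.

For the Gibbs MCMC-PF, let $\tau_n$ be the inverse spectral gap of the time-$n$ state chain $(Z_l)$, given the stored particles.

**Proposition 2 (exact exponent).** *Assume (H1) and (H2). Suppose that $n=2$, or that $n\ge3$ and $R>R^\circ$. Then the Gibbs MCMC-PF satisfies*
$$\lim_{d\to\infty}-\frac1d\log\mathrm{MSE}_n^*=\lim_{d\to\infty}-\frac1d\log\mathrm{MSE}_n(\chi_n)=[R-E(R)]_+.$$
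*Moreover, for every $R>0$, $d^{-1}\log\tau_2\to E(R)$ in probability.*

FDJ's $\mathbb L_2$ inequality says that $\sup_NN\,\mathrm{MSE}_n^*$ is finite. At time 2 we can identify its size.

**Corollary 1 (best constant).** *Under (H1), the Gibbs MCMC-PF satisfies*
$$\sup_{N\ge1}N\,\mathrm{MSE}_2^*=e^{dR_*+o(d)}.$$

For $p=0.1$ we have $R_*=\frac12\log\frac54\approx0.112$, $R^\circ\approx0.18$ and $C\approx0.368$. The consistency threshold at time 2 is then $(5/4)^{d/2}$ particles, up to subexponential factors.

For $n\ge3$ and $R_*<R\le R^\circ$, we prove only the lower bound. This window is relatively small for noisy signals. To see this, let $\rho\to0$ and write $1-2t=y\rho$ with $y\in[0,1]$. Then
$$c(t)=\tfrac12y^2\rho^2+O(\rho^4),\qquad D(t\|p)=\tfrac12(1-y)^2\rho^2+O(\rho^4).$$
Also $\psi(t)=O(\rho^4)$, by Pinsker's inequality and $c(s*t)\le(1-2s)^2\rho^2$. Since $1-2q\sim\rho/2$, we get $R^\circ\sim\rho^2/8\sim R_0/2$. As $R_0/2\le R_*\le R^\circ$, it follows that $R^\circ/R_*\to1$.

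## 4 Comparison with standard PFs

### 4.1 Asymptotic variance and finite-sample error

Write $\Sigma_n^{\rm Gibbs}(f)$ and $\Sigma_n^{\rm BPF}(f)$ for the asymptotic variances of the two estimators of $\eta_n(f)$, as $N\to\infty$ with $d$ fixed.

**Proposition 3 (reversal of the variance comparison).** *Assume (H1).*

1. *There is an $A=A(n,p,\varepsilon)$ such that, for all $d$ and $\|f\|\le1$, the limiting Gibbs kernels up to time $n$ have state chains with spectral gap at least $1/A$, and $\Sigma_n^{\rm Gibbs}(f)\le A$. The BPF has mean square error at most $A/N$ for every $N$.*
2. *Let $\theta\in(0,1)$, $r<d$ and $g_2(x)=\prod_{l\le r}\frac{1+\theta(-1)^{x(l)}}{1+\theta}$. Then*
$$\Sigma_2^{\rm Gibbs}(\chi_2)=\rho^2(1+\theta^2\rho^2)^r+\frac{1+\rho^2}{1-\rho^2},$$
$$\Sigma_2^{\rm BPF}(\chi_2)=\rho^2(1+\theta^2\rho^2)^r+(1+\theta^2)^r.$$

The likelihood in Part 2 describes $r$ binary sensors. The ratio of the two variances does not depend on $d$ and tends to zero as $r$ grows.

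For example, take $p=0.1$ and three sensors with FDJ's error probability $0.01$, so that $\theta=0.98$. The variances are about $7.25$ for the MCMC-PF and $10.23$ for the BPF. Nevertheless, for $R<R_*$ the MCMC-PF has mean square error at least $0.64-o(1)$, while that of the BPF is $O(1/N)$.

In particular, no error bound that vanishes as $N\to\infty$ can depend only on $N$, $n$, the bounds on the potentials and the spectral gaps of the limiting kernels.

### 4.2 Role of the restrictions

Proposition 1 needs a hypothesis on the initial particles. Making them *more* dependent can remove the exponential cost at time 2.

**Proposition 4 (a slower initial chain).** *Assume (H1). Generate the time-1 particles by the stationary chain that redraws one uniformly chosen coordinate at each step, and use the Gibbs kernel at time 2. Then $\mathrm{MSE}_2^*\le A(p,\varepsilon)\,d/\sqrt N$ for all $N$ and $d$.*

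This initial kernel is positive, so by FDJ's variance decomposition it cannot decrease the asymptotic variance. It nonetheless reduces the number of particles needed for a fixed accuracy from exponential to $O(d^2)$.

Locality is also needed. The fully adapted particle filter is a non-local instance of Algorithm 1, and its mean square error is $O(1/N)$ uniformly in $d$.

However, the common remedy of adding a joint Metropolis–Hastings proposal from the prior can be defeated. Append $d^2$ bits to the signal, redrawn uniformly at each time. At times $n\ge2$, observe each through a sensor as in Proposition 3. By $\min(1,y)\le\sqrt y$, the stationary acceptance probability of the joint proposal is at most
$$\varepsilon^{-1/2}\Big(\frac{1+\sqrt{1-\theta^2}}2\Big)^{d^2}.$$
Suppose this proposal is alternated with the Gibbs kernel. Under (H2), no such proposal is accepted up to time $n$, except with probability $e^{-\Omega(d^2)}$. The original coordinates then evolve as in the Gibbs MCMC-PF, and the error exponents for $\chi_n$ are unchanged.

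## 5 Conclusion

In the model studied here, the finite-sample error of the Gibbs MCMC-PF is governed by how reliably the current state identifies its ancestor. The asymptotic variance does not measure this. We have found the exact exponent at time 2 for every $R$, and at each later fixed time for $R>R^\circ$. In these ranges the Gibbs kernel has the best worst-case exponent among local kernels in Algorithm 1. The exponent for $n\ge3$ and $R_*<R\le R^\circ$ remains open.

## A Error decompositions and standard tools

### A.1 Notation

Let $\mathcal F_n$ be generated by the algorithm up to time $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(e^{-Ad})$ for every $A$. We write $\Delta\approx sd$ for $|\Delta-sd|\le d^{2/3}$. We often use the binomial estimate
$$\frac{e^{-dD(s\|t)}}{d+1}\le\binom d{sd}t^{sd}(1-t)^{d-sd}\le e^{-dD(s\|t)}.\tag{2}$$

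Define
$$Q_nf(x_{1:n-1})=\sum_zW(x_{n-1},z)g_n(z)f(x_{1:n-1},z),$$
and let $Q_{k,n}=Q_{k+1}\cdots Q_n$, with $Q_{n,n}$ the identity. For fixed $n$, put $H_k=Q_{k,n}\mathbf 1$. This is a function of $x_k$ that does not depend on the last coordinate, and
$$\varepsilon^{n-k}\le H_k\le1,\qquad Q_{k,n}\chi_n=\rho^{n-k}\chi_kH_k.\tag{3}$$
Assumption (H1) also gives
$$\varepsilon W(x^i,z)\le N\Phi_n(i,z)\le\varepsilon^{-1}W(x^i,z).\tag{4}$$

### A.2 Propagation of errors

By stationarity,
$$\mathbb E[\eta_n^N(f)\mid\mathcal F_{n-1}]=\frac{\eta_{n-1}^N(Q_nf)}{\eta_{n-1}^N(G_{n-1})}=:\Phi_n(f).$$
The denominator lies in $[\varepsilon,1]$. Repeated use of Jensen's inequality gives
$$\mathbb E[\eta_n^N(f)^2]\ge\mathbb E[\eta_k^N(Q_{k,n}f)^2],\qquad k\le n.\tag{5}$$
In the other direction, $\bar f=f-\eta_n(f)$ satisfies $\eta_{n-1}(Q_n\bar f)=0$ and $\|Q_n\bar f\|\le2\|f\|$. Hence
$$(\mathrm{MSE}_n^*)^{1/2}\le\sup_{\|f\|\le1}\mathbb E\big[(\eta_n^N(f)-\Phi_n(f))^2\big]^{1/2}+\frac2\varepsilon(\mathrm{MSE}_{n-1}^*)^{1/2}.\tag{6}$$

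### A.3 Dirichlet forms

Consider the Gibbs kernel, conditionally on $\mathcal F_{n-1}$, and let $(J,Z)\sim\Phi_n$. The index chain $(J_l)$ and the state chain $(Z_l)$ have transition operators $L^*L$ and $LL^*$, where $Lu=\mathbb E[u(J)\mid Z]$. They are therefore reversible and positive, with the same non-zero eigenvalues (Liu et al., 1994). Their Dirichlet forms are $\mathbb E\operatorname{var}[u(J)\mid Z]$ and $\mathbb E\operatorname{var}[v(Z)\mid J]$.

Split a test function into its conditional mean given $J$ and a remainder. Along the chain, the remainders are martingale differences. For $\|f\|\le1$ this gives
$$\mathbb E\big[(\eta_n^N(f)-\Phi_n(f))^2\mid\mathcal F_{n-1}\big]\le\frac{2+4\tau_n}N\le\frac{6\tau_n}N.\tag{7}$$

For $v\colon\mathsf X\to\mathbb R$, put
$$u_i=W(v)(x^i),\qquad\mathcal D(v)=\frac1N\sum_i\sum_zW(x^i,z)(v(z)-u_i)^2.$$
Let $\mathcal V(u)=\min_{y\in\mathbb R}N^{-1}\sum_i(u_i-y)^2$. By (4), the Dirichlet form of $v$ is at least $\varepsilon\mathcal D(v)$, and its variance is at most $\varepsilon^{-1}(\mathcal D(v)+\mathcal V(u))$. Thus
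$$\mathcal V(u)\le K\mathcal D(v)\ \text{ for all }v\quad\Longrightarrow\quad\tau_n\le\varepsilon^{-2}(1+K).\tag{8}$$

**Lemma 1.** *Let $(Y_l)$ be a finite, stationary, reversible and positive chain with Dirichlet form $\mathcal E$. With inner products taken under its stationary law, put*
$$S(\varphi)=\sup_{v\neq0}\frac{\langle\varphi,v\rangle^2}{\langle v,v\rangle+N\mathcal E(v)}.$$
*Then $S(\varphi)\le\mathbb E[(N^{-1}\sum_{l\le N}\varphi(Y_l))^2]\le3S(\varphi)$.*

**Proof.** If $P$ is the transition operator, then $S(\varphi)=\langle\varphi,(I+N(I-P))^{-1}\varphi\rangle$. By the spectral theorem, it suffices to compare $F(\lambda)=N^{-2}\sum_{l,m\le N}\lambda^{|l-m|}$ with $1/(1+N(1-\lambda))$ on $[0,1]$. The two agree at $\lambda=1$.

For $\lambda<1$, the upper bound follows from $F(\lambda)\le\min\{1,2/(N(1-\lambda))\}$. The matrix $\Gamma=(\lambda^{|l-m|})$ satisfies
$$\mathbf 1^\top\Gamma^{-1}\mathbf 1=1+(N-1)\frac{1-\lambda}{1+\lambda}.$$
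The lower bound follows from $(\mathbf 1^\top\Gamma\mathbf 1)(\mathbf 1^\top\Gamma^{-1}\mathbf 1)\ge N^2$. ∎

### A.4 Concentration

We use the following form of the matrix Chernoff argument of Tropp (2011, 2012).

**Lemma 2.** *Let $X_1,\dots,X_m$ be adapted positive semidefinite operators on an $r$-dimensional Euclidean space, with norms at most $\beta$. Let $Y=\sum_j\mathbb E_{j-1}X_j$ be the sum of their conditional means, and let $\alpha\in(0,1)$. With probability at least $1-2re^{-d^2}$,*
$$(1-\alpha)Y-\frac{\beta d^2}\alpha I\preceq\sum_jX_j\preceq(1+\alpha)Y+\frac{\beta d^2}\alpha I.$$

**Proof.** Scale so that $\beta=1$. For a fixed self-adjoint $H$ and a random self-adjoint $X$, Lieb's theorem gives
$$\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X)$$
(Tropp, 2012, Corollary 3.3). Convexity gives $e^{\theta X_j}\preceq I+(e^\theta-1)X_j$, and so $\log\mathbb E_{j-1}e^{\theta X_j}\preceq(e^\theta-1)\mathbb E_{j-1}X_j$. Conditioning successively, we obtain
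$$\mathbb E\operatorname{tr}\exp\Big(\theta\sum_jX_j-(e^\theta-1)Y\Big)\le r.$$
Apply Markov's inequality with $\theta=\pm\alpha$, and use $e^\alpha-1\le\alpha(1+\alpha)$ and $1-e^{-\alpha}\ge\alpha(1-\alpha)$. ∎

## B Proofs

### B.1 Auxiliary results for the lower bound

Define the overlap of ancestor $i$ with the others by
$$\omega_i=\sum_z\min\{W(x^i,z),S_i(z)\},\qquad S_i(z)=\sum_{j\ne i}W(x^j,z).$$
Since $\sum_z\sqrt{W(x,z)W(x',z)}=b^{\Delta(x,x')}$, we have
$$\omega_i\le\sum_{j\ne i}b^{\Delta(x^i,x^j)}.\tag{9}$$

**Lemma 3.** *Fix the stored particles. Suppose that $(J,Z)$ and $(J',Z')$ both have law $\Phi_n$, and that $\Delta(Z,Z')\le s$ whenever $J\ne J'$. Then, with $\Lambda=(1-p)/p$,*
$$\mathbb P(J=i,\,J'\ne i)\le\frac{2\Lambda^{2s}\omega_i}{\varepsilon N}.$$

**Proof.** Let $\mathcal Z=\{z:W(x^i,z)\ge S_i(z)\}$. By (4), $\mathbb P(J=i,Z\notin\mathcal Z)\le\omega_i/(\varepsilon N)$.

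If $J=i$, $Z\in\mathcal Z$ and $J'\ne i$, then $Z'$ lies in the $s$-neighbourhood $\mathcal Z^s$ of $\mathcal Z$. Flipping one bit of $z$ changes each $W(x,z)$ by a factor of at most $\Lambda$. Hence $S_i\le\Lambda^{2s}\min\{W(x^i,\cdot),S_i\}$ on $\mathcal Z^s$. By (4) again,
$$\mathbb P(J'\ne i,Z'\in\mathcal Z^s)\le\Lambda^{2s}\omega_i/(\varepsilon N).\qquad∎$$

The next lemma is Gallager's (1965) argument, included for completeness.

**Lemma 4.** *Let the $x^i$ be independent and uniform, and assume (H2). For every $\gamma>0$, $\mathbb P(\omega_1>e^{-d(E(R)-\gamma)})\to0$.*

**Proof.** For $R\ge C$, use $\omega_1\le1$.

For $\sigma\ge1$, (9) gives
$$\mathbb E\,\omega_1^{1/\sigma}\le N\Big(\frac{1+b^{1/\sigma}}2\Big)^d=Ne^{-d(c(\delta)+\delta B/\sigma)},\qquad\delta=\frac{b^{1/\sigma}}{1+b^{1/\sigma}}.$$
Markov's inequality then proves the claim for $R\le R_{\rm cr}$. For $R=0$ take $\sigma$ large. For $0<R\le R_{\rm x}$ choose $\sigma$ so that $\delta=\delta_R$. For $R_{\rm x}\le R\le R_{\rm cr}$ take $\sigma=1$.

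For $\sigma\in(0,1]$, put $r=1/(1+\sigma)$. Then
$$\omega_1\le\sum_zW(x^1,z)^r\Big(\sum_{j\ne1}W(x^j,z)^r\Big)^\sigma.$$
Independence and Jensen's inequality give
$$\mathbb E\,\omega_1\le N^\sigma2^{-\sigma d}\big(p^r+(1-p)^r\big)^{(1+\sigma)d}=N^\sigma e^{-d(D(t\|p)+\sigma c(t))},$$
where $t=p^r/(p^r+(1-p)^r)$. For $R_{\rm cr}\le R<C$, choose $\sigma$ so that $t=\delta_R$ and apply Markov's inequality. ∎

**Proof of Proposition 1.** Fix a small $\gamma>0$. At time 2, call an index $i$ *good* if $\omega_i\le e^{-d(E(R)-\gamma)}$. By Lemma 4, (4) and stationarity, each $J_l$ is good with probability $1-o(1)$, uniformly in $l$. By Lemma 3, the expected number of moves that leave a good index during the whole time-2 run is at most
$$e^{d(R-E(R)+\gamma)+o(d)}.\tag{10}$$

*Part 1.* By (3) and (5) with $k=1$, we have $\mathrm{MSE}_n(\chi_n)\ge(\rho\varepsilon)^{2n-2}/N$. This settles $R\ge C$.

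Let $R<C$ and put $V=e^{d([R-E(R)]_++2\gamma)}$. With probability $1-o(1)$, at least half of the $J_l$ are good and, by (10), the good ones take at most $V$ values. Let $\nu^N$ and $\nu$ be the time-1 marginals of $\eta_2^N$ and $\eta_2$. On this event, $\nu^N$ gives mass at least $\frac12$ to a set of at most $V$ points. The $\nu$-mass of that set is at most $V2^{-d}/\varepsilon$, which is $o(1)$ for small $\gamma$. By Cauchy–Schwarz,
$$\mathbb E\sum_x(\nu^N(x)-\nu(x))^2\ge\frac{1-o(1)}{4V}.$$
The left side is the average of $\mathrm{MSE}_2(f_2)$ over all $\{-1,1\}$-valued functions $f_2$ of $x_1$. Some deterministic $f_2$ therefore attains this bound.

Now apply (5), with $k=2$, to
$$f=\varepsilon^{n-2}\,\frac{f_2-\eta_2(f_2)}{2H_2},$$
regarded as a function on $\mathsf X^n$. It satisfies $\|f\|\le1$ and $Q_{2,n}f=\frac12\varepsilon^{n-2}(f_2-\eta_2(f_2))$, so $\eta_n(f)=0$. Hence $\mathrm{MSE}_n^*\ge\frac14\varepsilon^{2n-4}\mathrm{MSE}_2(f_2)$. Let $\gamma\downarrow0$.

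*Part 2.* If $R<R_*$, then (10) tends to zero for small $\gamma$. So $J_1=\dots=J_N$ with probability $1-o(1)$. Put $\varphi=\chi H_2$. The last coordinate is unobserved, so
$$\chi(x)M_2(\varphi)(x)=\rho M_2(H_2)(x)\ge\rho\varepsilon^{n-2}.\tag{11}$$
By stationarity,
$$\mathbb E\big[\chi(x^{J_1})\,\eta_2^N(\varphi)\big]=\frac1N\sum_l\mathbb E\big[\chi(x^{J_l})\varphi(Z_l)\big]+o(1)\ge\rho\varepsilon^{n-2}-o(1).$$
Conclude by Cauchy–Schwarz, (3) and (5).

*Part 3.* Condition on $\mathcal F_1$. Let $u(i)=\chi(x^i)\mathbf 1\{i\text{ good}\}$ and $v(z)=\mathbb E[u(J)\mid Z=z]$, so that $|v|\le1$. Let $J'$ be a conditionally independent copy of $J$ given $Z$. By Lemma 3 with $s=0$,
$$\mathcal E(v)\le\mathbb E(v(Z)-u(J))^2=\tfrac12\mathbb E(u(J)-u(J'))^2\le4\,\mathbb P(J\text{ good},J'\ne J)\le\frac8\varepsilon e^{-d(E(R)-\gamma)}.$$
By (11),
$$\langle\varphi,v\rangle=\mathbb E[\varphi(Z)u(J)]\ge\rho\varepsilon^{n-2}\,\Phi_2(J\text{ good}),$$
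and the last factor tends to one in probability. Lemma 1 for the state chain now gives $\mathbb E[\eta_2^N(\varphi)^2]\ge e^{-d([R-E(R)]_++\gamma)-o(d)}$. Use (3) and (5), and let $\gamma\downarrow0$.

*Part 4.* Let $i<j$. Given $x^i$ and the parent of $x^j$, the law of $x^j$ is at most $\varepsilon^{-1}$ times a row of $W$. For $n=2$ it is $U$. Under $U$ or any row of $W$, the coordinates independently disagree with those of $x^i$ with probability at least $p$. Hence
$$\mathbb E\,b^{\Delta(x^i,x^j)}\le\varepsilon^{-1}(1-p+pb)^d.$$
Sum Lemma 3, with $s=0$, over all indices and all steps, and use (9). ∎

### B.2 Auxiliary results for the exact exponent

We verify the hypothesis of (8). The first lemma compares the chain with a random graph whose edges represent overlaps between mixture components, in the spirit of Diaconis and Saloff-Coste (1993) and Madras and Randall (2002).

**Lemma 5 (low rates).** *Assume (H1) and (H2). Let $\delta\in(0,\frac12)$ satisfy $c(\delta)<R$, and put*
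$$t=\delta/2+(1-\delta)p,\qquad\Gamma=\max\{D(t\|p),\ c(\delta)+\delta B-R\}.$$
*For every $\gamma>0$, $\tau_2\le e^{d(\Gamma+\gamma)}$ w.o.p.*

**Proof.** Let $\kappa(x,\cdot)$ be the density with respect to $U$ of $W_\delta(x,\cdot)$ conditioned on $\Delta(x,\cdot)\approx\delta d$. It is symmetric, and
$$\kappa_{\max}:=\max\kappa\le e^{dc(\delta)+o(d)},\qquad\text{so}\qquad d^2\kappa_{\max}/N\to0.$$
The conditioning changes $W_\delta(x,\cdot)$ by $o(1)$ in total variation. The non-trivial Fourier eigenvalues of $W_\delta$ lie in $[0,1-2\delta]$. So, for large $d$, the convolution operator with kernel $\kappa-1$ has norm at most $\lambda:=1-\delta$ on $L^2(U)$. Write $\kappa_{ij}=\kappa(x^i,x^j)$.

*Step 1: the graph expands.* We show that, for a constant $A=A(\delta)$, w.o.p.
$$\mathcal V(u)\le\frac A{N^2}\sum_{i,j}\kappa_{ij}(u_i-u_j)^2\qquad\text{for all }u\in\mathbb R^N.\tag{12}$$
Split the indices into two halves $\mathcal I$ and $\mathcal I'$, each with its uniform probability measure. Choose $\alpha>0$ so small that $1-2\alpha>\sqrt{\lambda^2+4\alpha}$. By the scalar case of Lemma 2 and a union bound over $x\in\mathsf X$, w.o.p. the average of $\kappa(x,x^j)$ over either half lies in $[1-2\alpha,1+2\alpha]$ for every $x$.

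For $i\in\mathcal I$, put $\phi_i=\kappa(x^i,\cdot)-1\in L^2(U)$. These vectors are independent, have squared norm at most $\kappa_{\max}$, and satisfy $\mathbb E\,\phi_i\otimes\phi_i\preceq\lambda^2I$. Define
$$T\colon L^2(U)\to L^2(\mathcal I),\qquad(Th)_i=\langle\phi_i,h\rangle.$$
Then $T^*T$ is the average of the $\phi_i\otimes\phi_i$. By Lemma 2, $\|T\|^2\le\lambda^2+2\alpha$ w.o.p.

Condition on points $(x^i)_{i\in\mathcal I}$ for which this bound and the bounds on the $\mathcal I$-averages hold. For $j\in\mathcal I'$, the vectors $\zeta_j=(\phi_i(x^j))_{i\in\mathcal I}\in L^2(\mathcal I)$ are independent. They have squared norm at most $3\kappa_{\max}$, and $\mathbb E\,\zeta_j\otimes\zeta_j=TT^*$. By Lemma 2 again, w.o.p. the average of the $\zeta_j\otimes\zeta_j$ is at most $(\lambda^2+4\alpha)I$.

Shift $u$ so that it has mean zero on $\mathcal I$. Then
$$\Big|\operatorname*{avg}_{\mathcal I\times\mathcal I'}\kappa_{ij}u_iu_j\Big|=\Big|\operatorname*{avg}_{j\in\mathcal I'}u_j\langle\zeta_j,u\rangle_{\mathcal I}\Big|\le\sqrt{\lambda^2+4\alpha}\,\|u\|_{\mathcal I}\|u\|_{\mathcal I'}.$$
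Expanding the square gives
$$\operatorname*{avg}_{\mathcal I\times\mathcal I'}\kappa_{ij}(u_i-u_j)^2\ge\big(1-2\alpha-\sqrt{\lambda^2+4\alpha}\big)\big(\|u\|_{\mathcal I}^2+\|u\|_{\mathcal I'}^2\big),$$
which implies (12).

*Step 2: routing edges through midpoints.* If $\kappa(x,x')>0$, consider the product law
$$z\mapsto b^{-\Delta(x,x')}\sqrt{W(x,z)W(x',z)}.$$
Under this law, both $\Delta(x,z)$ and $\Delta(x',z)$ have mean within $\frac12d^{2/3}$ of $td$. Let $m_{x,x'}=m_{x',x}$ be the law conditioned on both distances being $\approx td$. By Chebyshev's inequality, this event has probability $1-o(1)$. On it, $W(x',z)\le e^{o(d)}W(x,z)$. Hence
$$\kappa(x,x')\,m_{x,x'}(z)\le e^{d(c(\delta)+\delta B)+o(d)}W(x,z),\tag{13}$$
where the left side is read as zero if $\kappa(x,x')=0$.

The mean of the left side over $x'\sim U$ is a probability distribution in $z$. It depends only on $\Delta(x,z)$ and is supported where $\Delta(x,z)\approx td$. By (2), it is at most $e^{dD(t\|p)+o(d)}W(x,z)$. Lemma 2, (13) and a union bound now show that w.o.p.
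$$\frac1N\sum_j\kappa(x,x^j)\,m_{x,x^j}(z)\le e^{d\Gamma+o(d)}W(x,z)\qquad\text{for all }x,z\in\mathsf X.\tag{14}$$

Let $u_i=W(v)(x^i)$. Average the inequality
$$(u_i-u_j)^2\le2(v(z)-u_i)^2+2(v(z)-u_j)^2$$
over $z\sim m_{x^i,x^j}$. By symmetry and (14),
$$\frac1{N^2}\sum_{i,j}\kappa_{ij}(u_i-u_j)^2\le\frac4N\sum_{i,z}(v(z)-u_i)^2\,\frac1N\sum_j\kappa_{ij}m_{x^i,x^j}(z)\le e^{d\Gamma+o(d)}\mathcal D(v).$$
Combine this with (12) and (8). ∎

The second lemma treats high rates and dependent ancestors. It truncates to typical sets, as in soft covering (Han and Verdú, 1993). The truncation also involves the *parent* of each stored particle, which prevents a single cluster from concentrating too much mass on one state.

**Lemma 6 (high rates).** *Assume (H1) and (H2), and consider the Gibbs MCMC-PF. Let $t\in[p,\frac12)$ satisfy $c(t)<R$.*

1. *For every $\gamma>0$, $\tau_2\le e^{d(D(t\|p)+\gamma)}$ w.o.p. This also holds when $R=\infty$.*
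2. *If $R<\infty$ and $D(t\|p)+\psi(t)<R$, the same bound holds for $\tau_n$ for every fixed $n\ge2$.*

**Proof.** We bound $\tau_{n+1}$ by induction on $n\ge1$. The case $n=1$ proves Part 1. For $n\ge2$, we may assume that w.o.p.
$$\tau_2,\dots,\tau_n\le T_0:=e^{d(D(t\|p)+\gamma_0)},$$
where $\gamma_0>0$ is so small that $D(t\|p)+\gamma_0+\psi(t)<R$.

*Step 1: a truncated kernel.* For a path ending in $(x_{n-1},x_n)=(w,x)$, put $s=\Delta(w,x)/d$. Let $a=a_{w,x}$ be $W_t(x,\cdot)$ conditioned on
$$\Delta(x,z)\approx td\qquad\text{and}\qquad\Delta(w,z)\approx(s*t)d.$$
For $n=1$, omit the second condition. By Chebyshev's inequality, the event has probability $1-o(1)$ uniformly over all paths. Therefore
$$a(z)\le e^{dD(t\|p)+o(d)}W(x,z),\qquad a(z)\le e^{dc(t)+o(d)}U(z).\tag{15}$$
For $n\ge2$ we also have, for all $w$ and $z$,
$$\sum_xW(w,x)\,a_{w,x}(z)\le e^{d\psi(t)+o(d)}U(z).\tag{16}$$
Indeed, by (2) the terms with $\Delta(w,x)=sd$ form a measure of mass at most $e^{-dD(s\|p)}$. It is constant on spheres about $w$ and is supported on radii $\approx(s*t)d$. Each such sphere has $U$-mass at least $e^{-dc(s*t)-o(d)}$. Summing over the $d+1$ values of $s$ gives (16).

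*Step 2: from the signal law to the particles.* Let $X(x_{1:n})$ be either of the following:

- the scalar $a(z)/U(z)$, for a fixed $z$;
- the positive semidefinite operator on $L^2(U)$ with quadratic form $v\mapsto\operatorname{var}_a[v]$.

Let $X_k$ be the conditional mean of $X$ given $x_{1:k}$ under the prior law of the signal, and let $X_0$ be its mean. Since $\operatorname{var}_a[v]\le a(v^2)$, (15), (16) and the tower property give
$$\|X_k\|\le e^{dc(t)+o(d)}\quad(k\le n),\qquad\|X_k\|\le e^{d\psi(t)+o(d)}\quad(1\le k<n).\tag{17}$$

Call two positive semidefinite operators *comparable* if each is at most a constant multiple of the other plus $o(1)I$. The constant may depend only on $n$ and $\varepsilon$. We claim that w.o.p. $\eta_n^N(X)$ is comparable to $X_0$, simultaneously for all $2^d+1$ choices of $X$.

Consider the chain at time $k$, where $2\le k\le n$. Given the past and $J_l$, the law of $Z_l$ lies between $\varepsilon$ and $\varepsilon^{-1}$ times $W(x^{J_l},\cdot)$. Apply Lemma 2 with $\alpha=\frac12$. It shows that w.o.p. $\eta_k^N(X_k)$ is comparable to
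$$\frac1N\sum_lX_{k-1}(\xi_{k-1}^{J_l}).\tag{18}$$
The additive error is $O(d^2e^{dc(t)+o(d)}/N)=o(1)$.

Next let $T_1=\lceil d^2T_0\rceil$. Write $P$ for the transition matrix of the index chain and $\pi$ for its stationary law, so that $\varepsilon\le N\pi_j\le\varepsilon^{-1}$. On the $\mathcal F_{k-1}$-measurable event $\{\tau_k\le T_0\}$, reversibility and positivity give
$$|P^{T_1}(i,j)/\pi_j-1|\le e^{-d^2}N/\varepsilon\le\tfrac12$$
for large $d$. Split the sum (18) into residue classes of $l$ modulo $T_1$. Within each class, the conditional mean of each term, given $\mathcal F_{k-1}$ and the earlier indices of that class, lies between $\varepsilon/2$ and $3/(2\varepsilon)$ times $\eta_{k-1}^N(X_{k-1})$.

Apply Lemma 2 to each of the $T_1=e^{O(d)}$ classes and add the results. Then w.o.p. (18) is comparable to $\eta_{k-1}^N(X_{k-1})$, because by (17) the additive error is
$$O\big(T_1d^2e^{d\psi(t)+o(d)}/N\big)=o(1).$$
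Finally, $\eta_1^N(X_1)$ is comparable to $X_0$ w.o.p., by Lemma 2 for independent samples. All these estimates are uniform in the choice of $X$. Chaining them proves the claim.

*Step 3: the means.* In the scalar case, $X_0=1$ by translation invariance.

In the operator case, draw a path from the prior, and then draw $Z$ and $Z'$ independently from $a$. The quadratic form of $X_0$ is $U(v^2)-\mathbb E[v(Z)v(Z')]$. By translation invariance, $Z$ is uniform and independent of $Z\oplus Z'$. The law of $Z\oplus Z'$ is within $o(1)$ in total variation of $\mathrm{Bernoulli}(t*t)^{\otimes d}$. Its non-trivial Fourier coefficients are therefore at most $(1-2t)^2+o(1)$. So the quadratic form of $X_0$ is at least $(4t(1-t)-o(1))\operatorname{var}_U[v]$.

Let $a_i$ be the measure $a$ associated with $\xi_n^i$. By Step 2, there is a constant $A$ such that w.o.p., for all $v$ with $U(v)=0$,
$$\frac1N\sum_ia_i(v^2)\le A\,U(v^2)\le\frac{A^2}N\sum_i\operatorname{var}_{a_i}[v].\tag{19}$$

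*Step 4: the spectral gap.* Now let $x^i$ be the last state of $\xi_n^i$. Shift $v$ so that $U(v)=0$, and put $u_i=W(v)(x^i)$. By (15),
$$\frac1N\sum_i\operatorname{var}_{a_i}[v]\le\frac1N\sum_ia_i\big((v-u_i)^2\big)\le e^{dD(t\|p)+o(d)}\mathcal D(v).$$
Also $u_i^2\le2a_i((v-u_i)^2)+2a_i(v^2)$. Together with (19), these bounds give $\mathcal V(u)\le e^{dD(t\|p)+o(d)}\mathcal D(v)$. By (8), this is the required bound on $\tau_{n+1}$. ∎

**Proof of Proposition 2.** The lower bounds on the error follow from Proposition 1, Part 3. For $R=0$ the upper bound is trivial. For $R>0$, we first show that for every $\gamma>0$ and $2\le k\le n$,
$$\tau_k\le e^{d(E(R)+\gamma)}\quad\text{w.o.p.}\tag{20}$$
There are four cases.

- *$n=2$ and $R\le R_{\rm x}$.* Use Lemma 5 with $\delta$ slightly above $\delta_R$. By convexity, $D(t\|p)\le\delta D(\frac12\|p)=\delta B$. Hence $\Gamma\le\delta B$.
- *$n=2$ and $R_{\rm x}<R\le R_{\rm cr}$.* Use Lemma 5 with $\delta=q*q$. Then $t=q$, and (1) gives $\Gamma=\max\{R_0-R_{\rm cr},R_0-R\}=E(R)$.
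- *$n=2$ and $R>R_{\rm cr}$.* Use Lemma 6, Part 1, with $t$ slightly above $\max(\delta_R,p)$.
- *$n\ge3$ and $R>R^\circ$.* Here $\max(\delta_R,p)<t^\circ$, so the same choice of $t$ satisfies $D(t\|p)+\psi(t)<c(t)<R$. Use Lemma 6, Part 2.

The minorisation in Example 1 gives $\tau_k\le\Lambda^{2d}$ deterministically. So (20) implies $\mathbb E\tau_k\le e^{dE(R)+o(d)}$. From (6), (7) and $\mathrm{MSE}_1^*\le1/N$, we obtain
$$\mathrm{MSE}_n^*\le\min\{4,\ e^{dE(R)+o(d)}/N\}.$$

It remains to bound $\tau_2$ from below. Test the index chain with the indicator of index 1. By Lemma 3, its Dirichlet form is at most $2\omega_1/(\varepsilon N)$. For $N\ge2$, its variance is at least $\varepsilon^2/(2N)$. Hence $\tau_2\ge\varepsilon^3/(4\omega_1)$, and Lemma 4 completes the proof. ∎

**Proof of Corollary 1.** The supremum is finite for each $d$, by (6), (7) and $\tau_2\le\Lambda^{2d}$. Take any sequence $N=N_d$ and any subsequence along which $d^{-1}\log N\to R\in[0,\infty]$. If $R<\infty$, Proposition 2 gives
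$$d^{-1}\log(N\,\mathrm{MSE}_2^*)\to\min\{R,E(R)\}\le R_*,$$
with equality at $R=R_*$. If $R=\infty$, Lemma 6, Part 1, with $t=p$ gives $\mathbb E\tau_2\le e^{o(d)}$. Then $N\,\mathrm{MSE}_2^*\le e^{o(d)}$. ∎

### B.3 Proofs for Section 4

**Proof of Proposition 3.** By FDJ (Proposition 3 and Section 4.1), $\Sigma_n^{\rm Gibbs}(f)$ is a sum over $k\le n$. Its $k$th term is the Markov chain asymptotic variance of
$$Q_{k,n}\bar f\big/\eta_kQ_{k,n}\mathbf 1,\qquad\bar f=f-\eta_n(f),$$
under the limiting kernel at time $k$. At time 1 this kernel samples independently.

*Part 1.* The displayed function has norm at most $2\varepsilon^{-n}$. For $k\ge2$, the marginal of $\eta_k$ on $(x_{k-1},x_k)$ lies between $\varepsilon^k$ and $\varepsilon^{-k}$ times $U\otimes W$. For $U\otimes W$, the state chain has transition matrix $W^2$ and spectral gap $1-\rho^2$. Comparing Dirichlet forms and variances as in (8), the limiting state chain has gap at least $\varepsilon^{2k}(1-\rho^2)$. The argument for (7) then bounds each term of the variance.

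For the BPF, the local errors have second moment at most $1/N$ and the potentials lie in $[\varepsilon,1]$. The recursion (6) therefore gives mean square error $O(1/N)$ for the predictor. Reweighting by $g_n$ costs a factor of at most $4\varepsilon^{-2}$.

*Part 2.* For both algorithms, the time-1 term is
$$\operatorname{var}_U\big[W(g_2\chi)/U(g_2)\big]=\rho^2(1+\theta^2\rho^2)^r.$$
For the BPF, the time-2 term is $\operatorname{var}_U[g_2\chi/U(g_2)]=(1+\theta^2)^r$ (FDJ, Section 4.2). Under the limiting Gibbs kernel, the last coordinate evolves autonomously. Its sign has variance one and lag-$l$ autocorrelation $\rho^{2l}$. So the time-2 term is $(1+\rho^2)/(1-\rho^2)$. ∎

**Proof of Proposition 4.** Consecutive stored states differ in at most one coordinate. Hence $\sum_z\min\{W(x^i,z),W(x^{i+1},z)\}\ge2p$. For $u\in\mathbb R^N$, let $v(z)=\mathbb E[u_J\mid Z=z]$. By (4), the index chain satisfies
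$$N\mathcal E(u)\ge\varepsilon\sum_{i,z}W(x^i,z)(u_i-v(z))^2\ge\frac{\varepsilon p}2\sum_{i<N}(u_{i+1}-u_i)^2.\tag{21}$$

Fix $\|f\|\le1$. Put $h_i=Q_2\bar f(x^i)$ and $\varphi_i=h_i/G_1(x^i)$. The error $\eta_2^N(\bar f)$ equals $N^{-1}\sum_l\varphi_{J_l}$ plus an average of bounded martingale differences. The latter has second moment $O(1/N)$.

The time-1 chain is reversible with spectral gap $1/d$, and $U(Q_2\bar f)=0$. So the sum of the $h_i$ over any interval of length $m$ has second moment at most $8dm$.

Let $\ell=\lceil\sqrt N\rceil$, and partition the indices into intervals with lengths in $[\ell,2\ell]$. Let $\bar h_i$ be the average of $h$ over the interval containing $i$, and put $Y_i=\sum_{j\le i}(h_j-\bar h_j)$. Then $Y_i=0$ at the end of each interval, and
$$\mathbb E\bar h_i^2\le8d/\ell,\qquad\mathbb EY_i^2\le64d\ell.$$
Summation by parts and Cauchy–Schwarz give
$$\Big(\frac1N\sum_ih_iu_i\Big)^2\le\Big(\frac1N\sum_i\bar h_i^2+\frac1{N^2}\sum_iY_i^2\Big)\Big(\frac1N\sum_iu_i^2+\sum_{i<N}(u_{i+1}-u_i)^2\Big).$$
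The first factor does not depend on $u$ and has mean $O(d/\sqrt N)$. By (4) and (21), the second is at most a constant times $\langle u,u\rangle+N\mathcal E(u)$. Finally, $\langle\varphi,u\rangle=\sum_ih_iu_i/\sum_iG_1(x^i)$, and the denominator is at least $\varepsilon N$. Thus $\mathbb E\,S(\varphi)=O(d/\sqrt N)$, and the upper bound in Lemma 1 completes the proof. ∎
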